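# The Price of an Unknown Stochastic Feedback Graph in Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning algorithms usually exploit side observations by dividing each observed loss by the probability of observing it. This paper studies adversarial losses under a random feedback graph whose distribution is unknown and whose realizations are hidden, so that these probabilities are unavailable. We derive an explicit formula for the minimax regret $R^*$ of every stochastic feedback graph on $K$ arms at every horizon $T$, accurate to a factor $O(\log KT)$. We then propose one polynomial-time algorithm that knows nothing about the graph and has regret $O\big(R^*(1+K(R^*/T)^2)\log KT\big)$. It rescales feedback by realized counts, following a debiasing rule from federated learning. We also prove that the factor $1+K(R^*/T)^2$ cannot be improved in general.

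## 1 Introduction

Online learning with feedback graphs models repeated decisions in which one action can reveal the outcomes of others. A learner faces $K$ arms for $T$ rounds, and each round has three steps: 1) *Selection*: the learner plays an arm and incurs its loss. 2) *Observation*: the losses of that arm's out-neighbors in a directed graph are revealed. 3) *Update*: the learner revises its distribution over the arms.

We focus on stochastic graphs, where an edge is present only with some probability. For example, a queried sensor relays the readings of those sensors it can currently reach. The standard loss estimator needs the probability of observing each arm. A learner that sees only the edges leaving its chosen arm cannot compute this probability, which also changes whenever the learner updates its distribution.

The best existing guarantees in this setting delete all edges below a threshold and treat the rest as equally unreliable. They also require a horizon at least cubic in $K$. Finer guarantees are known when the whole realized graph is revealed after every round (Esposito et al., 2022). This leaves open how much regret a learner must pay for not knowing or seeing the graph.

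We answer this question up to one logarithmic factor, while allowing: 1) *Unknown links*: the learner is given only $K$ and $T$. 2) *Local feedback*: it sees only the edges leaving the played arm. 3) *Arbitrary reliability*: edges may have any probabilities and any dependence within a round, and self-loops may be missing. 4) *Short horizons*: no relation between $K$ and $T$ is assumed.

Let $R^*$ be the minimax regret of a learner that knows the graph's distribution and sees each realized graph after playing. Our algorithm has regret

$$O\Big(\log(KT)\Big(R^*+\frac{K(R^*)^3}{T^2}\Big)\Big).$$

Ignorance of the graph therefore costs at most a logarithm once the achievable average regret $R^*/T$ is below $K^{-1/2}$. Above that level the second term can be unavoidable.

The algorithm has three components.

- **Debiasing for incomplete feedback.** In federated learning, Ruan et al. (2021) multiply the update of a device that completed $s$ of its $E$ steps by $E/s$. The coefficient is chosen afterwards, so the distribution of $s$ is never needed. We treat an arm observed $s$ times in a window of rounds in the same way, and we show how the learner can keep adapting during the window.
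- **Fair exploration for poorly observed arms.** The learner does not know which arms its own play fails to cover. A proportionally fair exploration distribution serves all candidate sets of arms at once.
- **Rebooting for unknown difficulty.** The realized counts also measure the cost of missing feedback. When this cost grows too large, the learner restarts with longer windows.

Section 2 discusses earlier work. Section 3 gives a general regret bound and a lower bound for every graph. Section 4 derives the main results, Section 5 applies them to examples, and Section 6 concludes. All proofs are in Appendix A.

## 2 Related Works

Feedback graphs were introduced by Mannor and Shamir (2011). For a known deterministic graph and large $T$, Alon et al. (2015) show that the minimax regret is $\tilde\Theta(\sqrt{\alpha T})$, $\tilde\Theta(\delta^{1/3}T^{2/3})$ or $\Theta(T)$. Here $\alpha$ is the independence number and $\delta$ is the weak domination number. Kocák and Carpentier (2023) determine the rate at every horizon for deterministic graphs with self-loops, using exploration that depends on the current weights. Foster et al. (2022) give abstract complexity measures for general adversarial decision problems. However, these works do not address adaptation to a fixed but unknown feedback distribution.

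Cohen et al. (2016) show that hidden graphs can be useless when an adversary chooses both graphs and losses, and that $\tilde O(\sqrt{\alpha T})$ is attainable when the losses are stochastic. For adversarial losses, Kocák et al. (2016) treat Erdős–Rényi graphs with an unknown, time-varying and sufficiently large edge probability. Ghari and Shen (2021) allow edge-specific probabilities when the support and a lower bound on them are known. These results do not cover a general unknown distribution.

The closest work is Esposito et al. (2022), which assumes independent edges. Let $\alpha_\varepsilon$ and $\delta_\varepsilon$ refer to the graph of edges with probability at least $\varepsilon$. With local feedback they obtain $\tilde O(\sqrt{\alpha_\varepsilon T/\varepsilon})$ or $\tilde O((\delta_\varepsilon/\varepsilon)^{1/3}T^{2/3})$ at the best admissible threshold. This requires every arm to have an incoming edge of probability $\tilde\Omega(K^3/T)$. Their lower bounds hold for a worst-case assignment of probabilities to a given support. They improve the upper bounds to weighted graph parameters when the realized graph is observed. Our bounds are tight for each individual distribution throughout their range of horizons, and use local feedback only.

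Several ingredients have precedents. Normalization by completed work is Scheme C of Ruan et al. (2021), and a similar rule appears in Wang et al. (2020). Esposito et al. (2022) also divide by realized counts, but they play one arm for a whole block and make the block long enough for every retained edge to appear. Schneider and Zimmert (2023) subsample feedback according to a frozen distribution to keep observation probabilities constant. Our treatment of an arm with weight above $1/2$ follows ideas of Alon et al. (2015) and Zimmert and Lattimore (2019). The exploration rule comes from the convex program of Eisenberg and Gale (1959), and Theorem 3.2 uses the change-of-measure method of Auer et al. (2002).

## 3 Regret Analysis

This section analyzes a learning procedure with arbitrary exploration distributions. It then identifies the quantity that governs the regret of a graph.

### 3.1 Algorithm Description

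Round $t$ has a loss vector $\ell_t\in[0,1]^K$, where $K\ge2$, and a random directed graph $G_t$ on $[K]$. Write $P_{ji}$ for the probability of the edge $j\to i$. The learner plays $I_t$ and sees $(i,\ell_t(i))$ for every edge $I_t\to i$ of $G_t$. Its regret is

$$R_T=\sup_{\ell_1,\dots,\ell_T}\ \max_k\ \mathbb E\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(k)\big).$$

A *local* learner knows only $K$ and $T$. A *privileged* learner also knows the law of $G_t$ and sees all of $G_t$ after round $t$. Let $R^*$ be the infimum of $R_T$ over privileged learners.

Fix an integer window length $W$ and an exploration rate $r\in(0,1/2]$, and set $\eta=1/(2W)$. For a distribution $p$ and a vector $z\in[0,W]^K$, define

$$p[z](i)=\frac{p(i)e^{-\eta z(i)}}{\sum_kp(k)e^{-\eta z(k)}}.$$

Since $\eta W=1/2$, we have

$$p/2\le p[z]\le 2p. \tag{1}$$

Only some observations will be *recorded*. After $u$ rounds of a window that started with distribution $p$, let $s_u(i)$ be the number of recorded losses of arm $i$ and let $Y_u(i)$ be their sum. Our estimate of the arm's total loss over these rounds is

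$$Z_u(i)=\begin{cases}\dfrac{u}{s_u(i)}\,Y_u(i)& s_u(i)\ge1,\\[2mm] u\cdot\mathbf 1\{p(i)>1/2\}& s_u(i)=0.\end{cases} \tag{2}$$

Thus $Z_u\in[0,u]^K$. Starting from the uniform distribution $p_1$, window $\tau$ consists of three steps.

- **Freezing:** choose an exploration distribution $v_\tau$ from the past, and set $q_\tau=(1-r)p_\tau+rv_\tau$.
- **Playing:** for $u=1,\dots,W$, toss a fair coin. On heads, draw the arm from $q_\tau$ and record the feedback. On tails, draw it from $2p_\tau[Z_{u-1}]-p_\tau$ and discard the feedback. By (1), the latter is a distribution.
- **Aggregation:** set $p_{\tau+1}=p_\tau[Z_W]$.

The recorded rounds all use one distribution, which makes (2) unbiased given any positive count. The other rounds compensate, so that the overall play follows the current estimate $Z_{u-1}$.

### 3.2 General Regret Bound

We make two assumptions throughout.

**Assumption 3.1.** The losses are fixed before play begins.

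**Assumption 3.2.** The graphs $G_t$ are i.i.d. and independent of the learner's randomization. Edges within one graph may be arbitrarily dependent.

Let $\pi_\tau(i)=\min\{p_\tau(i),1-p_\tau(i)\}$. Using the final counts of window $\tau$, define its *scarcity* as

$$c_\tau=\sum_i\frac{\pi_\tau(i)}{1+s_W(i)}\in[0,1].$$

**Theorem 3.1.** *Run the procedure for $M\le T/W$ complete windows, where the decision to run a window depends only on the history before it. For every arm $k$, the expected regret against $k$ over these windows is at most*

$$2W\ln K+\frac92W\,\mathbb E\sum_{\tau=1}^Mc_\tau+\frac{rT}2+\frac{T}{16W}. \tag{3}$$

As in the analysis of Ruan et al. (2021), expected reciprocal counts control the bound, and a count of zero is the only source of bias. The graph enters (3) only through $c_\tau$, which the learner observes.

### 3.3 Hardness of a Feedback Graph

For a distribution $w$ on the arms, let $g_w(j)=\sum_iP_{ji}w(i)$. This is the probability that playing $j$ reveals a target drawn from $w$. Define

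$$a(w)=\sum_jw(j)g_w(j)+\min_{j:\,w(j)\le1/2}g_w(j),\qquad b(w)=\max_jg_w(j).$$

The first term of $a(w)$ measures how well the targets reveal one another. The second term exceeds the first only when $w$ puts most of its mass on one arm, which must then be compared with a rival. The quantity $b(w)$ measures the best revealing arm, which may be expensive to play. With $1/0=\infty$, set

$$\rho=\sup_w\ \min\Big\{T,\ \sqrt{\frac T{a(w)}},\ \Big(\frac{T^2}{b(w)}\Big)^{1/3}\Big\}. \tag{4}$$

**Theorem 3.2.** *For every graph law and every horizon, $R^*\ge\rho/64$.*

A local learner must also find the revealing arm. Trying every arm $1/b(w)$ times leads to the quantity

$$\tilde\rho=\sup_w\ \min\Big\{T,\ \sqrt{\frac T{a(w)}},\ \Big(\frac{T^2}{b(w)}\Big)^{1/3}+\frac K{b(w)}\Big\}. \tag{5}$$

Since $a\le2$ and $b\le1$, we have $\tilde\rho\ge\rho\ge\sqrt{T/2}$.

## 4 Main Results

We now choose $v_\tau$ and $W$ so that (3) matches (5), and then examine the gap between (4) and (5).

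### 4.1 Exploring by Proportional Fairness

Suppose the learner holds a rough estimate $Q\in[0,1]^{K\times K}$ of $P$. Call a distribution $v$ *fair* for $(p,Q)$ if

$$\sum_i\frac{p(i)Q_{ji}}{1/W+\sum_kv(k)Q_{ki}}\le2\qquad\text{for every arm }j. \tag{6}$$

Write $b_Q(w)=\max_j\sum_iQ_{ji}w(i)$ and $\lambda=\inf_w\{a(w)+r\,b_Q(w)\}$.

**Lemma 4.1.** *A fair distribution exists and can be computed with $\mathrm{poly}(K,W)$ arithmetic operations. If $Q\le P$ entrywise and $v_\tau$ is fair for $(p_\tau,Q)$, then, conditionally on the history before window $\tau$,*

$$\mathbb E\,c_\tau\le\frac{26(1+\ln W)}{W\lambda}.$$

The term $a(w)$ in $\lambda$ uses the true matrix $P$. The learner therefore benefits even from edges too rare to appear in $Q$. The estimate $Q$ only directs exploration and never enters (2), so constant relative accuracy suffices.

### 4.2 Rebooting on Scarce Feedback

Let $\Lambda=\ln(8KT)$. The full algorithm runs in phases, starting with $W=\lceil\sqrt T\rceil$, and halts after round $T$. Each phase has three steps.

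- **Survey:** play every arm $n=\lfloor W\Lambda/K\rfloor$ times, and let $n_{ji}$ count the plays of $j$ that reveal $i$. Set $Q_{ji}=(n_{ji}-2\Lambda)_+/(2n)$, or $Q=0$ if $n=0$.
- **Learning:** run the procedure of Section 3.1 from the uniform distribution, with $r=\min\{1/2,W/T\}$ and with $v_\tau$ fair for $(p_\tau,Q)$.
- **Reboot:** once the scarcities of this phase's completed windows sum to more than $\Lambda$, double $W$ and begin a new phase.

**Theorem 4.2.** *This local learner runs in time polynomial in $K$ and $T$. For every graph law it satisfies*

$$R_T\le1400\,\Lambda\,\tilde\rho.$$

*If $P$ is known, omitting the survey and setting $Q=P$ gives $R_T\le1400\Lambda\rho$. Consequently,*

$$\rho/64\le R^*\le1400\,\Lambda\,\rho.$$

Up to a logarithmic factor, the minimax regret thus depends on the graph law only through its edge probabilities.

### 4.3 Pricing the Unknown Graph

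**Corollary 4.3.** *We always have $\tilde\rho\le\min\{T,\rho+K\rho^3/T^2\}$, and $\tilde\rho=\rho$ when $\rho<T^{2/3}$. The local learner of Section 4.2 therefore satisfies*

$$R_T=O\Big(\Lambda R^*\big(1+K(R^*/T)^2\big)\Big).$$

*Moreover, $R_T=O(\Lambda R^*)$ if $\rho<T^{2/3}$ or $\rho\le T/\sqrt K$. The latter holds whenever every arm has an incoming edge of probability at least $K^{5/2}/T$.*

In these cases the algorithm matches, up to $O(\Lambda)$, every guarantee that any privileged learner can have. This includes both bounds of Esposito et al. (2022) that rely on seeing the graph. In the remaining range, the extra term is necessary.

**Theorem 4.4.** *Let $K\ge3$ and $T^{2/3}\le\rho_0\le T$. There is a family of graph laws with independent edges, each with $\rho=\rho_0$, such that every local learner has*

$$R_T\ge\frac1{128}\min\Big\{T,\ \rho_0+\frac{K\rho_0^3}{T^2}\Big\}$$

*on some member. This remains true if the learner is told the family.*

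Table 1 collects the rates.

**Table 1.** Optimal worst-case regret over graph laws with a given value of $\rho$, for $K\ge3$, up to a factor $O(\log KT)$.

| | Privileged learner | Local learner |
|---|---|---|
| $\rho<T^{2/3}$ | $\rho$ | $\rho$ |
| $\rho\ge T^{2/3}$ | $\rho$ | $\min\{T,\ \rho+K\rho^3/T^2\}$ |

## 5 Examples

We illustrate the results analytically. Both corollaries below hold at every horizon and have no additive term in $K$.

### 5.1 Links of Unequal Reliability

A directed graph is *strongly observable* if every arm has a self-loop or has incoming edges from all other arms. Let $D$ be such a graph on $[K]$ whose edges all have positive probability. Let $1/\kappa_i$ be the smallest probability of an edge of $D$ entering or leaving $i$. Let $\alpha(D,\kappa)$ be the largest $\kappa$-weight of an independent set, ignoring directions and self-loops.

**Corollary 5.1.** *The local learner satisfies $R_T=O\big(\Lambda\sqrt{\alpha(D,\kappa)\,T}\big)$ simultaneously for all such $D$.*

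For a thresholded graph, $\alpha(D,\kappa)$ is at most $\alpha_\varepsilon/\varepsilon$. It is also at most the weighted independence number of Esposito et al. (2022), which adds the in-weighted and out-weighted versions. Their refined $\sqrt T$ bound therefore holds without observing the graph.

The gain over thresholding can be polynomial. For $P=\mathrm{diag}(1/K,1,\dots,1)$, the thresholded $\sqrt T$ bound is $\tilde O(K\sqrt T)$, while Corollary 5.1 gives $\tilde O(\sqrt{KT})$.

### 5.2 Correlated Links

**Corollary 5.2.** *If $G_t$ always contains all self-loops, the local learner satisfies $R_T=O(\Lambda\sqrt{\bar\alpha T})$, where $\bar\alpha=(\mathbb E[1/\alpha(G_t)])^{-1}\le\mathbb E\,\alpha(G_t)$.*

The impossibility result of Cohen et al. (2016) thus disappears when the hidden graphs are i.i.d., even though the losses remain adversarial.

## 6 Conclusion and Future Work

Rescaling by realized counts lets a learner use side observations without knowing their probabilities. Together with fair exploration and rebooting, it attains the minimax regret of every stochastic feedback graph up to a logarithmic factor and a search cost that is necessary in the worst case.

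Two questions remain. The first is the exact logarithmic factor. Formula (4) cannot be exact up to constants, since full information has $\rho=\sqrt{T/2}$ and minimax regret of order $\sqrt{T\ln K}$. The second is whether the results extend to adaptive adversaries, for which (2) need not be unbiased.

## A Proof of Theorems and Corollaries

### A.1 Proof of Theorem 3.1

#### A.1.1 View from One Window

Condition on the history before a complete window and drop the index $\tau$. Number the window's rounds $1,\dots,W$ and put $L_u=\sum_{m\le u}\ell_m$. By Assumption 3.1, these vectors are deterministic.

Whatever happened earlier in the window, each round records arm $i$ with probability

$$o(i)=\frac12\sum_jq(j)P_{ji}.$$

The recording indicators of a fixed arm are therefore i.i.d. Define

$$\xi_u=Z_u-L_u,\qquad h_u(i)=\mathbb E\frac1{1+s_u(i)},\qquad H=\sum_i\pi(i)h_W(i)=\mathbb E\,c.$$

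Call arm $i$ *heavy* if $p(i)>1/2$, and *light* otherwise.

#### A.1.2 Key Lemmas

**Lemma A.1.** *For every arm $i$ and $0\le u\le W$:*

1. *$|\mathbb E\xi_u(i)|\le uh_u(i)$ and $\mathbb E\xi_u(i)^2\le u^2h_u(i)$.*
2. *$\mathbb E\xi_u(i)\le0$ if $i$ is light, and $\mathbb E\xi_u(i)\ge0$ if $i$ is heavy.*
3. *$uh_u(i)\le Wh_W(i)$ and $h_W(i)\le\min\{1,1/(Wo(i))\}$.*

*Proof.* Given $s_u(i)=s\ge1$, the rounds that recorded $i$ form a uniformly random $s$-subset of $[u]$. So $Z_u(i)/u$ is the mean of a sample drawn without replacement from numbers in $[0,1]$. Hence $\xi_u(i)$ has conditional mean zero and conditional second moment at most $u^2/(4s)\le u^2/(1+s)$.

Given $s_u(i)=0$, we have $|\xi_u(i)|\le u$, with the sign stated in part 2. Since $\Pr(s_u(i)=0)\le h_u(i)$, parts 1 and 2 follow.

The count is binomial, so

$$(u+1)h_u(i)=\sum_{m=0}^u(1-o(i))^m.$$

This sum is nondecreasing in $u$ and is at most $1/o(i)$. The ratio $u/(u+1)$ is also nondecreasing, which gives part 3. ∎

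Let $\Phi(z)=-\eta^{-1}\ln\sum_ip(i)e^{-\eta z(i)}$.

**Lemma A.2.** *Let $y,z\in[0,W]^K$, $\xi=z-y$, $\ell\in[0,1]^K$ and $f(z)=\langle p[z],\ell\rangle$. Then $|\partial_if(y)|\le2\eta\pi(i)$, and*

$$f(z)\le f(y)+\langle\nabla f(y),\xi\rangle+2\eta^2\sum_i\pi(i)\xi(i)^2, \tag{7}$$

$$\Phi(z)\ge\Phi(y)+\langle p[y],\xi\rangle-2\eta\sum_i\pi(i)\xi(i)^2. \tag{8}$$

*If $\xi\in[0,1]^K$, then also $\Phi(z)\ge\Phi(y)+\langle p[y],\xi\rangle-\eta/8$.*

*Proof.* Let $x=p[y+\theta\xi]$ with $\theta\in[0,1]$. By (1), $x(i)\le2p(i)$ and $1-x(i)\le2(1-p(i))$. Hence $x(i)(1-x(i))\le2\pi(i)$. At $\theta=0$,

$$|\partial_if(y)|=\eta\,x(i)\,|\ell(i)-\langle x,\ell\rangle|\le\eta\,x(i)(1-x(i))\le2\eta\pi(i).$$

For every $\theta$,

$$\mathrm{Var}_x(\xi)=\frac12\sum_{i\ne k}x(i)x(k)(\xi(i)-\xi(k))^2\le2\sum_ix(i)(1-x(i))\xi(i)^2\le4\sum_i\pi(i)\xi(i)^2.$$

The second derivative of $f(y+\theta\xi)$ in $\theta$ is

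$$\eta^2\sum_ix(i)\big(\ell(i)-\langle x,\ell\rangle\big)\big(\xi(i)-\langle x,\xi\rangle\big)^2\le\eta^2\,\mathrm{Var}_x(\xi).$$

The first two derivatives of $\Phi(y+\theta\xi)$ are $\langle x,\xi\rangle$ and $-\eta\,\mathrm{Var}_x(\xi)$. Taylor's theorem gives (7) and (8). The last claim uses $\mathrm{Var}_x(\xi)\le1/4$. ∎

#### A.1.3 Bounding the Loss in a Window

Given the past, the arm in round $u$ has distribution $p[Z_{u-1}]+\frac r2(v-p)$. Apply (7) with $y=L_{u-1}$, $z=Z_{u-1}$ and $\ell=\ell_u$. The gradient at $y$ is deterministic. Writing $m=u-1$, Lemma A.1 gives

$$\begin{aligned}\mathbb E\langle p[Z_m],\ell_u\rangle-\langle p[L_m],\ell_u\rangle&\le\sum_i\pi(i)\,(2\eta m+2\eta^2m^2)\,h_m(i)\\&\le3\eta\sum_i\pi(i)\,mh_m(i)\le\tfrac32H.\end{aligned}$$

The last claim of Lemma A.2 gives

$$\langle p[L_{u-1}],\ell_u\rangle\le\Phi(L_u)-\Phi(L_{u-1})+\eta/8.$$

Summing over $u$ and using $\Phi(0)=0$,

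$$\mathbb E\sum_{u=1}^W\ell_u(I_u)\le\Phi(L_W)+\frac32WH+\frac{rW}2+\frac1{16}. \tag{9}$$

#### A.1.4 Bounding the Regret across Windows

Let $x=p[L_W]$ and $\beta=\mathbb E\xi_W$. By (8), Lemma A.1 and $2\eta W^2=W$,

$$\Phi(L_W)-L_W(k)\le\mathbb E[\Phi(Z_W)-Z_W(k)]+\sum_i\big(\mathbf 1\{i=k\}-x(i)\big)\beta(i)+WH.$$

For a light arm, $\beta(i)\le0$, so its term in the sum is at most $x(i)|\beta(i)|$. For a heavy arm, $\beta(i)\ge0$, so its term is at most $(1-x(i))|\beta(i)|$. By (1), either bound is at most $2\pi(i)|\beta(i)|$. The sum is thus at most $2WH$.

The aggregation step gives $\Phi(Z_W)-Z_W(k)=2W\ln\big(p_{\tau+1}(k)/p_\tau(k)\big)$. Together with (9), the conditional expected regret of window $\tau$ is at most

$$\mathbb E\Big[2W\ln\frac{p_{\tau+1}(k)}{p_\tau(k)}+\frac92Wc_\tau\Big]+\frac{rW}2+\frac1{16}.$$

The event $\{\tau\le M\}$ is determined before window $\tau$. Multiply by its indicator, take expectations and sum over $\tau$. The logarithms telescope to at most $\ln K$, and $M\le T/W$ yields (3). ∎

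### A.2 Proof of Theorem 3.2

Fix $w$. Write $a=a(w)$ and $b=b(w)$, and let $\rho_w$ be the minimum in (4). Consider a privileged learner with regret $R$. We show that $R\ge\rho_w/64$, so we may assume $R\le\rho_w$. Then

$$aT+bR\le2T^2/\rho_w^2. \tag{10}$$

**The candidate arms.** Let $S=\{j:g_w(j)\le2a\}$. Since $\sum_jw(j)g_w(j)\le a$, we have $w(S)>1/2$. The set $S$ contains the arm attaining the minimum in the definition of $a$, and that arm has weight at most $1/2$. Hence $|S|\ge2$.

Let $\omega$ be $w$ conditioned on $S$. Then $\omega\le2w$, so $g_\omega\le4a$ on $S$ and $g_\omega\le2b$ everywhere.

**The losses.** Put $\epsilon=\rho_w/(16T)\le1/16$. Under $\mathbb P_0$, the arms in $S$ have independent Bernoulli$(1/2)$ losses and all other arms have loss 1. For $i\in S$, the law $\mathbb P_i^\pm$ changes the mean of arm $i$ to $1/2\pm\epsilon$. Under each law, the expected regret against any fixed arm is at most $R$.

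Let $N_j$ be the number of plays of $j$. Comparing with an arm of $S$ under $\mathbb P_0$ gives $\sum_{j\notin S}\mathbb E_0N_j\le2R$. Comparing with $i$ under $\mathbb P_i^-$, and with another arm of $S$ under $\mathbb P_i^+$, gives

$$2R\ge\epsilon\,\mathbb E_i^-[T-N_i]+\epsilon\,\mathbb E_i^+[N_i]\ge\epsilon T\big(1-d_i^--d_i^+\big). \tag{11}$$

Here $d_i^\pm$ is the total variation distance between the laws of the learner's history under $\mathbb P_0$ and $\mathbb P_i^\pm$.

**The information.** The graphs have the same law in all cases, so only observed losses of $i$ contribute to the relative entropy of the histories. Each contributes $-\frac12\ln(1-4\epsilon^2)\le4\epsilon^2$. By the chain rule and (10),

$$\sum_i\omega(i)\,\mathrm{KL}(\mathbb P_0\|\mathbb P_i^\pm)\le4\epsilon^2\sum_j\mathbb E_0[N_j]\,g_\omega(j)\le16\epsilon^2(aT+bR)\le\frac18.$$

Pinsker's and Jensen's inequalities give $\sum_i\omega(i)d_i^\pm\le1/4$. Averaging (11) over $i\sim\omega$ yields $2R\ge\epsilon T/2=\rho_w/32$. ∎

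### A.3 Proof of Lemma 4.1

**Computation.** Let $y(i)=\sum_kv(k)Q_{ki}$ and $F(v)=\sum_ip(i)\ln(1/W+y(i))$. Suppose arm $j$ violates (6), and let $e_j$ be the point mass on $j$. Along $v+\theta(e_j-v)$, the derivative of $F$ at $\theta=0$ exceeds $2-1=1$. The second derivative is at least $-W^2$ on $[0,1]$.

The step $\theta=W^{-2}$ therefore increases $F$ by at least $W^{-2}/2$. The range of $F$ has length at most $\ln(1+W)$. So at most $2W^2\ln(1+W)$ steps produce a fair distribution.

**The weight of poorly observed arms.** Fix $x\ge1/W$, and call arm $i$ *poor* if $o(i)\le x$. Since $r\le1/2$ and $Q\le P$,

$$o(i)\ge\frac14\sum_jp(j)P_{ji}+\frac r2\,y(i).$$

A poor arm therefore satisfies

$$\sum_jp(j)P_{ji}\le4x \tag{12}$$

and $r(1/W+y(i))\le5x/2$. By (6), every set $U$ of poor arms satisfies

$$r\sum_{i\in U}p(i)Q_{ji}\le5x\qquad\text{for all }j. \tag{13}$$

Let $U$ be the set of poor light arms. Suppose $m=p(U)>0$, and let $w$ be $p$ conditioned on $U$. By (12), $\sum_jp(j)g_w(j)\le4x$. Since $mw\le p$, it follows that $m\sum_jw(j)g_w(j)\le4x$.

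The set $\{j:w(j)\le1/2\}$ omits at most one arm, and such an arm is light. The set thus has $p$-mass at least $1/2$, so the minimum of $g_w$ on it is at most $8x$. Hence $m\,a(w)\le12x$. Also, (13) gives $m\,r\,b_Q(w)\le5x$. We conclude that $m\lambda\le17x$.

Now suppose a heavy arm $i$ is poor. Then $\pi(i)=1-p(i)\le p(i)$, and (12) gives

$$\pi(i)\,a(e_i)\le p(i)P_{ii}+(1-p(i))\min_{j\ne i}P_{ji}\le4x.$$

By (13), $\pi(i)\,r\,b_Q(e_i)\le5x$, so $\pi(i)\lambda\le9x$. There is at most one heavy arm. Therefore

$$\sum_{i:\,o(i)\le x}\pi(i)\le\frac{26x}\lambda\qquad\text{for all }x\ge1/W.$$

**Integration.** Let $A=26/(W\lambda)$. Since $\lambda\le5/2$, we have $A\ge1/W$. By Lemma A.1 and $\sum_i\pi(i)\le1$,

$$H\le\int_0^1\ \sum_{i:\,o(i)\le1/(W\theta)}\pi(i)\,d\theta\le\frac1W+\int_{1/W}^1\frac A\theta\,d\theta\le A(1+\ln W).\qquad∎$$

### A.4 Proof of Theorem 4.2

#### A.4.1 Bounding the Regret of a Phase

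Condition on the history before a phase with window length $W$. The survey costs at most $W\Lambda$, and a window cut off by the horizon costs at most $W$.

The complete windows satisfy the hypothesis of Theorem 3.1, and their scarcities sum to at most $\Lambda+1$. Also $rT\le W$ and $T/W\le W$. The expected regret of the phase against any fixed arm is thus at most

$$W\Lambda+W+2W\Lambda+\frac92W(\Lambda+1)+\frac W2+\frac W{16}\le10W\Lambda, \tag{14}$$

where we used $\Lambda\ge\ln16$.

#### A.4.2 Bounding the Probability of a Reboot

We claim that a phase with $W\ge32\tilde\rho$ reboots with conditional probability at most $1/16$. A reboot requires at least three complete windows, because $c_\tau\le1$ and $\Lambda>2$. We may therefore assume $W\le T/3$. Then $r=W/T$ and $\tilde\rho<T$.

A binomial variable $X$ with mean $\mu$ satisfies $\mathbb Ee^X\le e^{2\mu}$ and $\mathbb Ee^{-X}\le e^{-\mu/2}$. By Markov's inequality and a union bound, with probability at least $1-2K^2e^{-2\Lambda}\ge31/32$,

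$$nP_{ji}/2-2\Lambda\le n_{ji}\le2nP_{ji}+2\Lambda\qquad\text{for all }i,j.$$

If $n\ge1$, then $n\ge W\Lambda/(2K)$, and these inequalities imply

$$P_{ji}/4-4K/W\le Q_{ji}\le P_{ji}. \tag{15}$$

If $n=0$, then $K>W$ and (15) holds trivially.

Assume (15) and fix $w$. Since $\tilde\rho<T$ and $\tilde\rho\le W/32$, one of two cases holds.

- If $\sqrt{T/a(w)}\le W/32$, then $a(w)\ge1024\,T/W^2$.
- Otherwise $(T^2/b(w))^{1/3}$ and $K/b(w)$ are both at most $W/32$. Then (15) gives $b_Q(w)\ge b(w)/8$, so $r\,b_Q(w)\ge4096\,T/W^2$.

Hence $\lambda\ge1024\,T/W^2$. By Lemma 4.1 and $1+\ln W\le\Lambda$, the expected total scarcity given the survey is at most

$$\frac TW\cdot\frac{26\Lambda}{W\lambda}\le\frac\Lambda{32}.$$

By Markov's inequality, it exceeds $\Lambda$ with probability at most $1/32$. Adding the failure probability of (15) proves the claim.

#### A.4.3 Summing over Phases

Let $W^\dagger$ be the first length in the doubling sequence that is at least $32\tilde\rho$. The initial length is at most $2\sqrt T<32\tilde\rho$, so $W^\dagger<64\tilde\rho$. The expected sum of $W$ over the phases that start is at most

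$$W^\dagger+W^\dagger\sum_{m\ge0}(2/16)^m=\frac{15}7W^\dagger<140\,\tilde\rho.$$

By (14), $R_T\le1400\Lambda\tilde\rho$.

When $Q=P$, we have $b_Q=b$, and the condition on $K/b(w)$ is not needed. The same proof then applies with $\rho$ in place of $\tilde\rho$. Theorem 3.2 supplies the lower bound on $R^*$. Finally, every phase has $W\le T$, so Lemma 4.1 gives the running time. ∎

### A.5 Proof of Corollary 4.3

Fix $w$. If one of the first two terms attains the minimum in (4), the minimum in (5) is the same. Otherwise $(T^2/b(w))^{1/3}\le\rho$, so $K/b(w)\le K\rho^3/T^2$. This second case is impossible when $\rho<T^{2/3}$, because $b(w)\le1$. The regret bounds now follow from Theorems 3.2 and 4.2.

Suppose every arm has an incoming edge of probability at least $K^{5/2}/T$. Every $w$ gives some arm weight at least $1/K$, so $b(w)\ge K^{3/2}/T$. Hence $\rho\le T/\sqrt K$. ∎

### A.6 Proof of Theorem 4.4

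**The graphs.** Let $\epsilon=T^2/\rho_0^3\le1$. The family is indexed by $j^\star\in\{3,\dots,K\}$. Every arm always reveals arms $2,\dots,K$. Arm $j^\star$ reveals arm 1 with probability $\epsilon$, and no other arm reveals it.

For every $w$, we have $b(w)\ge g_w(j^\star)\ge\epsilon$. Moreover, $a(e_1)=0$ and $b(e_1)=\epsilon$. Thus $\rho=\rho_0$, and Theorem 3.2 gives $R_T\ge\rho_0/64$ on every member.

**The losses.** Arm 2 always has loss $1/2$. Arms $3,\dots,K$ always have loss 1, and we call a play of one of them *costly*. Arm 1 has loss 0 throughout in one sequence and loss 1 throughout in a second. The comparators are arms 1 and 2, respectively.

Under both sequences, every round has nonnegative regret and every costly play has regret at least $1/2$. The regrets of any single play under the two sequences sum to at least $1/2$.

**The coupling.** Fix the learner's internal randomness. Its *null run* is the sequence of plays it makes if arm 1 is never revealed. This run depends on neither $j^\star$ nor the loss sequence. The real run follows it up to and including the first round that reveals arm 1.

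Choose $j^\star$ uniformly and let $m=\lfloor(K-2)/(2\epsilon)\rfloor$. By a union bound, with probability at least $1/2$, none of the first $m$ costly plays of the null run reveals arm 1. On this event there are two cases.

- The null run has more than $m$ costly plays. Then so does the real run, and its regret is at least $(m+1)/2\ge(K-2)/(4\epsilon)$ under both sequences.
- The null run has at most $m$ costly plays. Then the real run equals the null run, and its regret averaged over the two sequences is at least $T/4$.

Averaging over all randomness, some member of the family has

$$R_T\ge\frac18\min\Big\{T,\frac{K-2}\epsilon\Big\}\ge\frac1{24}\min\Big\{T,\frac{K\rho_0^3}{T^2}\Big\}.$$

Averaging this with $R_T\ge\rho_0/64$ proves the theorem. ∎

### A.7 Proof of Corollaries 5.1 and 5.2

For a graph $D$ and positive weights $\kappa$, define

$$\Psi(w)=\sum_i\frac{w(i)^2}{\kappa_i}+\sum_{\{i,j\}}w(i)w(j)\Big(\frac1{\kappa_i}+\frac1{\kappa_j}\Big),$$

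where the second sum is over unordered pairs of distinct adjacent arms. The weighted Motzkin–Straus inequality states that $\Psi(w)\ge1/\alpha(D,\kappa)$ for every distribution $w$ (Motzkin and Straus, 1965; Gibbons et al., 1997).

To verify it, note that $\Psi$ is affine along $e_i-e_j$ when $i$ and $j$ are adjacent. We can therefore shift mass, without increasing $\Psi$, until the support is independent. The Cauchy–Schwarz inequality then gives the bound.

**Corollary 5.1.** Every adjacent pair carries an edge of probability at least $\max\{1/\kappa_i,1/\kappa_j\}$. The second sum in $\Psi$ is thus at most $2\sum_{i,j}w(j)P_{ji}w(i)\le2a(w)$.

Next consider the first sum. If $i$ has a self-loop in $D$, or if $w(i)\le1/2$, strong observability gives

$$\sum_jw(j)P_{ji}w(i)\ge w(i)^2/\kappa_i.$$

At most one arm $i$ remains. It has no self-loop and has $w(i)>1/2$, so $\min_{j\ne i}g_w(j)\ge w(i)^2/\kappa_i$. The first sum is therefore at most $a(w)$.

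Hence $a(w)\ge1/(3\alpha(D,\kappa))$ for every $w$, and $\tilde\rho\le\sqrt{3\alpha(D,\kappa)T}$. Theorem 4.2 completes the proof.

**Corollary 5.2.** Apply the inequality to each realization of $G_t$ with $\kappa\equiv1$. Since all self-loops are present,

$$\sum_{j\to i\text{ in }G_t}w(j)w(i)\ge\frac{\Psi(w)}2\ge\frac1{2\alpha(G_t)}.$$

Taking expectations gives $a(w)\ge1/(2\bar\alpha)$. Hence $\tilde\rho\le\sqrt{2\bar\alpha T}$, and Theorem 4.2 applies. ∎
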